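\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Gr}{\mathrm{Gr}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf An asymptotically optimal Sylvester's criterion for positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Sylvester's criterion, the signs of the $2^m-1$ principal minors of a real symmetric $m\times m$ matrix $X$ decide whether it is positive semidefinite (PSD). Zhang and Ding showed that $m(m+1)/2$ of them, selected one after another, are enough. We lower this count by an unbounded factor by taking principal minors in other bases, that is, by using determinants $\det(V^\T XV)$. We give an explicit deterministic test that decides whether $X$ is PSD from the signs of $(1+o(1))\,m^2/(4\log_2m)$ such determinants, with no other access to $X$. We prove that this is optimal, including the constant, and that no improvement is possible without a change of basis. The test is built from Hurwitz--Radon matrices, and the lower bound comes from the $K$-theory of real projective space. We also show that if the determinants must be listed before $X$ is seen, then order $m^3$ of them are necessary and sufficient.
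\end{abstract}

\medskip
\noindent{\bf Keywords}: decision tree; Gram determinant; Hurwitz--Radon matrices; $K$-theory; positive semidefinite

\section{Known criteria and our new results}

\subsection{Review of Sylvester's criterion and its refinements}

Let $X$ be a real symmetric $m\times m$ matrix. It is positive semidefinite (PSD) if $v^\T Xv\ge0$ for every $v\in\R^m$, and positive definite (PD) if the inequality is strict for $v\neq0$. We ask how many determinants must be inspected to decide whether $X$ is PSD.

We write $a:b=\{a,\dots,b\}$, and $X_{I,J}$ for the submatrix with rows in $I$ and columns in $J$. The standard basis vectors are $e_1,e_2,\dots$, and $E_I$ is the matrix with columns $e_i$, $i\in I$. The principal minors of $X$ are the numbers $\det(X_{I,I})$, and the leading ones are those with $I=1:b$. Following \citet{ZD}, an \emph{inner-saturated submatrix} of $X_{a:b,a:b}$ is a matrix $X_{I,I}$ with $I=\{a,b\}\cup J$, where $J$ indexes a maximal linearly independent set of columns of $X_{(a+1):(b-1),(a+1):(b-1)}$. If $b\le a+1$, then $J$ is empty.

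\begin{theorem}[Known criteria]\label{thm:known}
Let $X$ be a symmetric $m\times m$ matrix.

(i) $X$ is PD exactly when its $m$ leading principal minors are positive.

(ii) $X$ is PSD exactly when its $2^m-1$ principal minors are nonnegative.

(iii) For each $a\le b$, choose an inner-saturated submatrix of $X_{a:b,a:b}$. Then $X$ is PSD exactly when these $m(m+1)/2$ matrices have nonnegative determinants.
\end{theorem}

Parts (i) and (ii) are the classic Sylvester's criterion \citep{Prussing,HJ}. Part (iii) is the main theorem of \citet{ZD}, and it is the closest earlier result to ours.

Other criteria use different information about $X$. One may start from a PD principal submatrix and ask that the principal submatrices containing it properly be singular; see \citet[Appendix A]{AP} for a recent characterization of this type. One may use $m$ \emph{sums} of principal minors, such as the coefficients of the characteristic polynomial, in place of individual minors \citep{FSZ}. There are also randomized tests that separate PSD matrices from matrices that are far from PSD \citep{BCJ,NSW}. Our subject is exact criteria based on individual determinants.

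\subsection{Statement of the new results}

Being PSD does not depend on a basis, so it is natural to allow principal minors in any basis.

\begin{definition}
For a real $m\times k$ matrix $V$ with $1\le k\le m$, we call $\det(V^\T XV)$ a Gram minor of $X$ of order $k$.
\end{definition}

The choice $V=E_I$ gives a principal minor. If the columns of $V$ are independent, then $\det(V^\T XV)$ is a leading principal minor of a matrix congruent to $X$. Otherwise it is identically zero.

A count of determinants is meaningful only if it includes the work of selecting them. Indeed, one Gram minor would suffice if an eigenvector for the least eigenvalue were supplied for free. The next definition allows no such side information.

\begin{definition}\label{def:test}
A test is a finite decision tree with the following properties. Each inner node carries a matrix $V$ and branches according to whether $\det(V^\T XV)$ is negative, zero or positive. Each leaf carries the answer ``PSD'' or ``not PSD'', and the answer is correct for every symmetric $m\times m$ matrix $X$. We let $N(m)$ be the least possible worst-case number of Gram minors evaluated by a test.
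\end{definition}

Theorem \ref{thm:known}(iii) can be run as a test. Treat the intervals $a:b$ in order of length and stop at the first negative determinant. Every block $X_{a:b,a:b}$ that has passed is PSD, and hence is the Gram matrix of some vectors. If its determinant in (iii) is positive, then the index set of that determinant is a maximal independent set for the block. If it is zero, then the larger of the sets found for $a:(b-1)$ and $(a+1):b$ is one. Thus the Zhang--Ding criterion gives $N(m)\le m(m+1)/2$. The following elementary observation shows that a change of basis is needed to go further.

\begin{proposition}\label{prop:principal}
(i) A test that uses only principal minors evaluates at least $m(m+1)/2$ of them in the worst case. (ii) If the signs of a fixed list of principal minors determine whether $X$ is PSD, then the list contains all $2^m-1$ of them.
\end{proposition}

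Since $X$ has $m(m+1)/2$ free entries, one might expect the same barrier for Gram minors. Our main theorem shows that a vanishing fraction of this number is enough, and finds the fraction. For integers $d\ge0$, put
\[
z(d)=\min\left\{\frac{d(d+1)}2,\ \min_{c=1,2,\dots}\left(\frac{d(d-1)}{4c}+c\,2^{c+3}d\right)\right\}.
\]

\begin{theorem}\label{thm:main}
As $m\to\infty$,
\[
N(m)=\frac{m^2}{4\log_2m}\left(1+O\Big(\frac{\log\log m}{\log m}\Big)\right).
\]
More precisely, the following statements hold.

(i) For every $m$, there is an explicit test that evaluates at most $m+z(m)$ Gram minors on every symmetric matrix, and at most $m+z(m-r)$ on every PSD matrix of rank $r$. Its matrices $V$ have integer entries with $O(m^4\log m)$ bits.

(ii) Every test evaluates at least
\[
\frac{(m-r)(m-r+1)}{4(r+1+\log_2m)}
\]
Gram minors on every PSD matrix of rank $r$.

(iii) $N(m)<m(m+1)/2$ for every $m\ge3$.
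\end{theorem}

By (i) and (ii), our test is asymptotically optimal both in the worst case and on each individual PSD matrix of rank $o(\log m)$. The theorem concerns the number of determinants. The matrices $V$ have large entries, and we do not propose the test as a numerical substitute for Cholesky factorization.

In Theorems \ref{thm:known}(iii) and \ref{thm:main}, the determinants to be evaluated depend on $X$. Our second theorem removes this dependence. It has the same form as Theorem \ref{thm:known}(ii), with a cubic number of inequalities in place of an exponential number.

\begin{theorem}\label{thm:fixed}
Let $n=m(m+1)/2$.

(i) For Lebesgue-almost every tuple $(G_1,\dots,G_n)$ of $m\times m$ matrices, and for some tuple of integer matrices, the following holds for all symmetric $X$ simultaneously: $X$ is PSD if and only if the $mn$ leading principal minors of $G_1^\T XG_1,\dots,G_n^\T XG_n$ are nonnegative.

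(ii) If the signs of a fixed finite list of Gram minors determine whether $X$ is PSD, then for each $k\in1:m$ the list contains more than $\lfloor k/2\rfloor\lfloor(m-k)/2\rfloor$ minors of order $k$. Hence its length is at least $m^3/24-O(m^2)$.
\end{theorem}

We do not determine the best constant in Theorem \ref{thm:fixed}. Table \ref{tab} collects the four counts.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & principal minors & Gram minors\\
\midrule
chosen one after another & $m(m+1)/2$ & $(1+o(1))\,m^2/(4\log_2m)$\\
fixed in advance & $2^m-1$ & $\Theta(m^3)$\\
\bottomrule
\end{tabular}
\caption{The least number of determinants whose signs decide whether $X$ is PSD.}\label{tab}
\end{table}

Our tools are classical. Linear spaces of matrices on which \emph{one} determinant has no nontrivial real zero were studied by \citet{ALP}; see \citet{Causin} for a treatment by complex $K$-theory. The lower bound in Theorem \ref{thm:main} extends this obstruction to \emph{systems} of determinants. It combines the $\gamma$-operation argument of \citet{Atiyah}, as used for sums-of-squares formulas \citep{DI}, with the Lusternik--Schnirelmann product argument. In the upper bound, the use of Vandermonde weights along antidiagonals follows \citet{FS}, and rescaling to make one term dominant is the usual Newton polygon device. Theorem \ref{thm:fixed} uses a dimension count in the style of \citet{HS}, and the doubling principle of real Schubert calculus \citep[see][Proposition 7.1]{Mat}.

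\section{Toward a test with fewer determinants than entries}

\subsection{Theoretical results}\label{sec:theory}

The test has two stages. The first is ordinary symmetric elimination, expressed through signs of minors.

\medskip\noindent
{\bf Stage 1.} Start with $I=\emptyset$. For $i=1,\dots,m$, evaluate the principal minor with index set $I\cup\{i\}$. If it is negative, answer ``not PSD''. If it is positive, add $i$ to $I$. If it is zero, leave $I$ unchanged.
\medskip

Suppose that Stage 1 ends without an answer. Then $X_{I,I}$ is PD by Theorem \ref{thm:known}(i). Let $J$ be the complement of $I$, let $d=|J|$, and consider the Schur complement
\[
Y=X_{J,J}-X_{J,I}X_{I,I}^{-1}X_{I,J}.
\]
If $I$ is empty, we take $Y=X$ and $\det(X_{I,I})=1$. The test never computes $Y$, but it can reach $Y$ through the following standard facts.

\begin{proposition}\label{prop:schur}
(i) The diagonal entries of $Y$ are nonpositive. The matrix $X$ is PSD if and only if $Y=0$, and in that case $X$ has rank $m-d$. (ii) If $V$ has $d$ rows and $\widehat V=(E_I,\ E_JV)$, then
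\[
\det(\widehat V^\T X\widehat V)=\det(X_{I,I})\det(V^\T YV).
\]
\end{proposition}

It remains to recognize the zero matrix from few Gram minors.

\begin{definition}
A finite family $\mathcal F$ of matrices with $d$ rows and at most $d$ columns is detecting if, for every nonzero real symmetric $d\times d$ matrix $Y$, some $V\in\mathcal F$ satisfies $\det(V^\T YV)\ne0$.
\end{definition}

\begin{proposition}\label{prop:detect}
For every $d$, there is an explicit detecting family $\mathcal F_d$ with at most $z(d)$ members, whose entries are integers with $O(d^4\log d)$ bits.
\end{proposition}

\noindent
{\bf Stage 2.} Evaluate $\det(\widehat V^\T X\widehat V)$ for each $V\in\mathcal F_d$. Answer ``PSD'' if all of these vanish, and ``not PSD'' otherwise.
\medskip

Proposition \ref{prop:detect} is the core of the upper bound. It depends on $Y$ being real, since fewer than $d(d+1)/2$ Gram minors always have a common nonzero root among complex symmetric matrices.

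\subsection{General method}\label{sec:method}

We now construct the family. Fix an integer $c\ge1$, put $k=2^c$ and $\rho=2c$, and assume that $d\ge2k\rho$. We use the Hurwitz--Radon theorem in its integer form \citep{GP,Shapiro}. If $c=4u+v$ with $0\le v\le3$, it provides $8u+2^v$ integer $k\times k$ matrices $H_a$ with $H_a^\T H_a=\Id$ and $H_a^\T H_b+H_b^\T H_a=0$ for $a\ne b$. Since $8u+2^v\ge\rho$, we may keep $\rho$ of them. They are signed permutation matrices, and
\begin{equation}\label{eq:HR}
\Big(\sum_{a=1}^\rho x_aH_a\Big)^\T\Big(\sum_{a=1}^\rho x_aH_a\Big)=(x_1^2+\dots+x_\rho^2)\,\Id .
\end{equation}
So the single equation $\det(\sum_ax_aH_a)=0$ forces $\rho$ real numbers to vanish.

The difficulty is that $\sum_ax_aH_a$ has only $\rho$ degrees of freedom, whereas $V^\T YV$ ranges over all symmetric matrices when $V$ has independent columns. We therefore arrange that, for each $Y\neq0$, \emph{one} member of the family sees a small perturbation of a nonsingular matrix of a prescribed form.

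\paragraph{Step 1: split each antidiagonal into $\rho$ groups.}
Fix $s\in2:2d$. Let $Y^{(s)}$ be the matrix that agrees with $Y$ at the positions $(i,j)$ with $i+j=s$ and is zero elsewhere. Let $n_s\le d/2$ be the number of these positions with $i<j$, and put $M=\lceil n_s/\rho\rceil\le d/2$. Give these $n_s$ positions distinct labels $(a,\ell)\in(1:\rho)\times(1:M)$, say in lexicographic order.

Define $d\times M$ matrices $P_a,Q_a$ and numbers $y_{a,\ell}$ as follows. If $(i,j)$ has label $(a,\ell)$, then column $\ell$ of $P_a$ is $e_i$, column $\ell$ of $Q_a$ is $e_j$, and $y_{a,\ell}=Y_{i,j}$. For an unused label, all three are zero. Since $i<s/2<j$ at every labelled position,
\begin{equation}\label{eq:PQ}
P_a^\T Y^{(s)}P_b=Q_a^\T Y^{(s)}Q_b=0,\qquad
P_a^\T Y^{(s)}Q_b=\begin{cases}\diag(y_{a,1},\dots,y_{a,M})&\text{if }a=b,\\0&\text{if }a\ne b.\end{cases}
\end{equation}

\paragraph{Step 2: test one moment of every group at once.}
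The moments of group $a$ are
\[
\mu_{a,t}=\sum_{\ell=1}^My_{a,\ell}\,\ell^t,\qquad t\in0:(M-1).
\]
Call $t$ \emph{central} if $k-1\le t\le M-k$. For central $t$, define $M\times k$ matrices $A_t,B_t$, with columns indexed by $0:(k-1)$, by
\[
(A_t)_{\ell,p}=(\ell d^{2t})^p,\qquad (B_t)_{\ell,q}=\ell^t(\ell d^{2t})^{-q}.
\]
Let $\mathcal G_s$ consist of the following matrices:
\begin{itemize}
\item for each central $t$, the $d\times2k$ matrix
\[
V_t=\Big(\sum_{a=1}^\rho P_aA_t,\ \ \sum_{a=1}^\rho Q_aB_tH_a\Big);
\]
\item for each noncentral $t\in0:(M-1)$ and each $a\in1:\rho$, the $d\times2$ matrix
\[
V_{t,a}=\big(P_a(1,\dots,1)^\T,\ \ Q_a(1^t,\dots,M^t)^\T\big);
\]
\item the vector $e_{s/2}$, if $s$ is even.
\end{itemize}
At most $2(k-1)$ values of $t$ are noncentral. Hence
\begin{equation}\label{eq:count}
|\mathcal G_s|\le M+2(k-1)\rho+1\le n_s/\rho+2k\rho .
\end{equation}

\paragraph{Step 3: separate the antidiagonals by scaling.}
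Put $R=d^{3d^2}$ and $\Lambda_s=\diag(R^{2s},R^{4s},\dots,R^{2ds})$. The family is
\begin{equation}\label{eq:family}
\mathcal F_{d,c}=\{\Lambda_sV:\ s\in2:2d,\ V\in\mathcal G_s\}.
\end{equation}
It does not depend on $Y$. We prove in Section \ref{sec:proofs} that it is detecting.

\subsection{Example: $3\times3$ matrix}\label{sec:example}

For $m=3$, five determinants suffice in place of six. Stage 1 uses at most three. We show that two more decide whether $Y=0$, using Proposition \ref{prop:schur}. The cases $d\le1$ are immediate.
\begin{itemize}
\item If $d=2$, take $V=(1,1)^\T$ and $V=(1,-1)^\T$. Both minors vanish exactly when $Y_{1,2}=0$ and $Y_{1,1}+Y_{2,2}=0$. The diagonal of $Y$ is nonpositive, so this means $Y=0$.
\item If $d=3$, then $Y=X$ has zero diagonal. Write $u=X_{2,3}$, $v=X_{1,3}$ and $w=X_{1,2}$. The choices $V=(1,1,1)^\T$ and $V=(e_1-e_3,\ e_2-e_3)$ give the minors $2(u+v+w)$ and
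\[
\det\begin{pmatrix}-2v&w-u-v\\w-u-v&-2u\end{pmatrix}=(u+v+w)^2-2(u^2+v^2+w^2).
\]
Both vanish exactly when $u=v=w=0$.
\end{itemize}
In the last case, one determinant removes two degrees of freedom, as in \eqref{eq:HR} with $\rho=2$.

\section{Application: semidefinite constraints without case distinctions}

\citet{ZD} apply their criterion to matrix completion and to nonlinear semidefinite programs. In these problems $X$ is unknown, so the inner-saturated submatrices are also unknown, and the feasible set must be split according to the ranks of submatrices. Their treatment of $m=4$ has five cases.

Theorem \ref{thm:fixed} avoids the splitting. Fix $G_1,\dots,G_n$ once for the dimension $m$; independent standard normal entries work with probability one. For any function $f$ and any set $\mathcal C$ of symmetric matrices, minimizing $f$ over the PSD matrices in $\mathcal C$ is the single problem
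\[
\min_{X\in\mathcal C}f(X)\quad\text{subject to}\quad\det\big((G_i^\T XG_i)_{1:k,1:k}\big)\ge0\qquad(i\in1:n,\ k\in1:m).
\]
Likewise, substituting the observed entries of a partial matrix into these inequalities describes the set of all its PSD completions, singular ones included. There are $m^2(m+1)/2$ inequalities, which is less than $2^m-1$ for $m\ge9$.

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. We write $|A|_{\max}$ for the largest absolute value of an entry of $A$, and $\sigma(A)$ for the least singular value of a square matrix $A$. Recall that $\sigma(A+B)\ge\sigma(A)-\|B\|$.

\subsection{Lemmas}

\begin{lemma}\label{lem:dominant}
Let $(\alpha_t)$ be nonnegative numbers, not all zero, indexed by a finite set of integers. Let $\theta>1$, and let $t$ maximize $\theta^{t^2}\alpha_t$. Then $\alpha_t>0$, and $\theta^{2t(u-t)}\alpha_u\le\alpha_t/\theta$ for all $u\ne t$.
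\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dominant}]
The maximum is positive, and
$\theta^{2t(u-t)}\alpha_u\le\theta^{2t(u-t)+t^2-u^2}\alpha_t=\theta^{-(u-t)^2}\alpha_t$.
\end{proof}

\begin{lemma}\label{lem:anti}
In the setting of Section \ref{sec:method}, the following hold.

(i) Every $V\in\mathcal G_s$ satisfies $\|V\|\le d^{d^2/2+1}$.

(ii) If $|Y^{(s)}|_{\max}=1$, then some $V\in\mathcal G_s$ satisfies $\sigma(V^\T Y^{(s)}V)\ge d^{-d^2/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
For part (i), we have $1\le\ell d^{2t}\le d^{2M-1}\le d^d$ and $k\le d/2$. So the entries of $A_t$ are at most $d^{d^2/2}$, and those of $B_t$ are at most $M^t\le d^{d/2}$. Each $H_a$ is a signed permutation matrix, and the nonzero columns of all the $P_a$ and $Q_a$ are distinct standard basis vectors. Hence $|V|_{\max}\le d^{d^2/2}$ for all $V\in\mathcal G_s$. As $V$ has at most $d^2$ entries, (i) follows.

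For part (ii), if $s$ is even and $|Y_{s/2,s/2}|=1$, take $V=e_{s/2}$. Otherwise $|y_{a,\ell}|=1$ for some label $(a,\ell)$. Expand the Lagrange polynomial
\[
\prod_{\ell'\in1:M,\ \ell'\ne\ell}\frac{x-\ell'}{\ell-\ell'}=\sum_{u=0}^{M-1}\lambda_ux^u .
\]
Then $y_{a,\ell}=\sum_u\lambda_u\mu_{a,u}$, and $\sum_u|\lambda_u|\le\prod_{\ell'\ne\ell}(1+\ell')\le d^{M-1}$. Thus the numbers $\alpha_u=\|(\mu_{1,u},\dots,\mu_{\rho,u})\|$ satisfy $\max_u\alpha_u\ge d^{-(M-1)}$. Choose $t\in0:(M-1)$ to maximize $d^{t^2}\alpha_t$. Then
\begin{equation}\label{eq:alpha}
\alpha_t\ge d^{-t^2}\max_u\alpha_u\ge d^{-M(M-1)}\ge d^{-d^2/4}.
\end{equation}

\textbf{Case 1}: $t$ is not central. Choose $a$ with $|\mu_{a,t}|\ge\alpha_t/\sqrt\rho$. By \eqref{eq:PQ},
\[
V_{t,a}^\T Y^{(s)}V_{t,a}=\begin{pmatrix}0&\mu_{a,t}\\\mu_{a,t}&0\end{pmatrix},
\]
whose least singular value is at least $\alpha_t/\sqrt\rho$.

\textbf{Case 2}: $t$ is central. By \eqref{eq:PQ},
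\[
V_t^\T Y^{(s)}V_t=\begin{pmatrix}0&C\\C^\T&0\end{pmatrix},\qquad
C=\sum_{a=1}^\rho C_aH_a,\qquad C_a=A_t^\T\diag(y_{a,1},\dots,y_{a,M})B_t .
\]
The entries of $C_a$ are
\[
(C_a)_{p,q}=d^{2t(p-q)}\mu_{a,t+p-q},
\]
where $t+p-q\in0:(M-1)$ because $t$ is central. Every diagonal entry equals $\mu_{a,t}$. By Lemma \ref{lem:dominant} with $\theta=d$, every other entry has absolute value at most $\alpha_t/d$. Therefore $\|C_a-\mu_{a,t}\Id\|\le k\alpha_t/d$, and
\[
\Big\|C-\sum_{a=1}^\rho\mu_{a,t}H_a\Big\|\le\frac{\rho k\alpha_t}{d}\le\frac{\alpha_t}2 .
\]
By \eqref{eq:HR}, all singular values of $\sum_a\mu_{a,t}H_a$ equal $\alpha_t$. Hence $\sigma(V_t^\T Y^{(s)}V_t)=\sigma(C)\ge\alpha_t/2$.

In both cases the least singular value is at least $\alpha_t/d$. Since $d\ge8$, part (ii) follows from \eqref{eq:alpha}.
\end{proof}

The next lemma limits what any system of determinants can detect. We use the following theorem of \citet[Theorem 7.3]{Adams}; see also \citet[Proposition 2.1]{Causin}. Let $\xi$ be the complexification of the tautological line bundle over $\mathbb{RP}^{n-1}$, and let $\nu=[\xi]-1$ in the complex $K$-theory ring $K(\mathbb{RP}^{n-1})$. Then
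\begin{equation}\label{eq:adams}
\nu^2=-2\nu,\qquad\text{and $\nu$ has additive order }2^{\lfloor(n-1)/2\rfloor}.
\end{equation}

\begin{lemma}\label{lem:K}
Let $n\ge1$. For $j\in1:q$, let $L_j$ be a linear map from $\R^n$ to the real $k_j\times l_j$ matrices, where $1\le l_j\le k_j$. Suppose that for every $x\neq0$, some $L_j(x)$ has rank $l_j$. Then
\[
\sum_{j=1}^q(k_j-l_j+1+\log_2k_j)\ge\frac n2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:K}]
Put $\mathbb P=\mathbb{RP}^{n-1}$ and $h_j=k_j-l_j+1$, so that $1\le h_j\le k_j$. The open sets $U_j=\{[x]:\mathrm{rank}\,L_j(x)=l_j\}$ cover $\mathbb P$. Choose closed sets $F_j\subseteq U_j$ that still cover $\mathbb P$.

\textbf{Step 1}. We show that $\omega_j=\binom{k_j}{h_j}\nu^{h_j}$ restricts to zero in $K(F_j)$. Over $F_j$, the map $x\otimes v\mapsto L_j(x)v$ embeds $\xi\otimes\mathbb C^{l_j}$ in the trivial bundle of rank $k_j$. So $\xi^{\oplus l_j}\oplus\zeta$ is trivial over $F_j$, for a bundle $\zeta$ of rank $h_j-1$. For a bundle $\eta$ of rank $b$ over $F_j$, put
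\[
g(\eta)=\sum_{i=0}^b[\wedge^i\eta]\,\tau^i(1-\tau)^{b-i}\in K(F_j)[\tau].
\]
This polynomial has degree at most $b$. It is multiplicative over direct sums, equals $1$ for trivial bundles, and satisfies $g(\xi)=1+\nu\tau$. Hence $g(\zeta)=(1+\nu\tau)^{-l_j}$ as formal power series. The coefficient of $\tau^{h_j}$ is zero on the left. On the right it is
\[
(-1)^{h_j}\binom{l_j+h_j-1}{h_j}\nu^{h_j}=(-1)^{h_j}\omega_j .
\]

\textbf{Step 2}. By Step 1 and exactness, $\omega_j$ is the image of a class in $K(\mathbb P,F_j)$. The product of these classes lies in $K(\mathbb P,F_1\cup\dots\cup F_q)=K(\mathbb P,\mathbb P)=0$. With \eqref{eq:adams}, this gives
\[
0=\omega_1\cdots\omega_q=(-2)^{h_1+\dots+h_q-1}\prod_{j=1}^q\binom{k_j}{h_j}\cdot\nu .
\]
The exponent of $2$ in $\binom kh$ is $\sum_{i\ge1}(\lfloor k/2^i\rfloor-\lfloor h/2^i\rfloor-\lfloor(k-h)/2^i\rfloor)$. Each term is $0$ or $1$, and it is $0$ when $2^i>k$, so the exponent is at most $\log_2k$. Comparing with the order of $\nu$, we obtain
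\[
\sum_{j=1}^q(h_j+\log_2k_j)-1\ge\Big\lfloor\frac{n-1}2\Big\rfloor\ge\frac n2-1.\qedhere
\]
\end{proof}

The last lemma is a consequence of the known cohomology of real Grassmannians. We include its short proof.

\begin{lemma}\label{lem:grass}
Let $k\in1:m$, $a=\lfloor(m-k)/2\rfloor$ and $b=\lfloor k/2\rfloor$. Given at most $ab$ subspaces of $\R^m$ of dimension $k$, some subspace of dimension $m-k$ has nonzero intersection with each of them.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:grass}]
We may assume $ab\ge1$. By the Leray--Borel description \citep[see][Corollary 5.26]{He}, the rational cohomology ring of $\Gr_{2a}(\R^{2a+2b})$ is generated by the Pontryagin classes $p_1,\dots,p_a$ of the tautological bundle and $\bar p_1,\dots,\bar p_b$ of its complement. The relations are the homogeneous parts of $(1+\sum p_i)(1+\sum\bar p_i)=1$. Up to a doubling of degrees, this is the presentation by Chern classes of the cohomology of $\Gr_a(\mathbb C^{a+b})$. The latter is a projective variety of dimension $ab$ with hyperplane class $-c_1$. Hence $p_1^{ab}\ne0$.

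Embed $\Gr_{2a}(\R^{2a+2b})$ in $\Gr_{m-k}(\R^m)$, adding a fixed line to each subspace if $m-k$ is odd. This embedding pulls $p_1$ back to $p_1$, so $p_1^{ab}\neq0$ on $\Gr_{m-k}(\R^m)$ too.

The complements of a given $k$-dimensional subspace form an open subset of $\Gr_{m-k}(\R^m)$ homeomorphic to $\R^{k(m-k)}$, on which $p_1$ vanishes. If the lemma failed, then $q\le ab$ such sets would cover the Grassmannian. Taking relative cup products would give $p_1^q=0$, a contradiction.
\end{proof}

\subsection{Proofs of Propositions \ref{prop:principal}--\ref{prop:detect} and Theorems \ref{thm:main}--\ref{thm:fixed}}

\begin{proof}[Proof of Proposition \ref{prop:principal}]
For part (i), consider $-e_ie_i^\T$ and, for $i<j$, $e_ie_j^\T+e_je_i^\T$. None of these is PSD. Each has exactly one nonzero principal minor, indexed by $\{i\}$ or $\{i,j\}$, respectively. To distinguish them from the zero matrix, the test must evaluate all these $m(m+1)/2$ minors on the input $X=0$.

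For part (ii), fix a nonempty set $I$. Put $v=\sum_{i\in I}e_i$ and $X_\tau=E_IE_I^\T-\tau vv^\T$. The principal minor of $X_\tau$ indexed by $J$ is $1-\tau|J|$ if $J\subseteq I$, and zero otherwise. The matrix is PSD at $\tau=1/|I|$. When $\tau$ increases slightly, it ceases to be PSD, and only the minor indexed by $I$ changes its sign.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:schur}]
For $j\in J$, the diagonal entry of $Y$ indexed by $j$ is the minimum of $v^\T Xv$ over $v\in e_j+\mathrm{span}\{e_i:i\in I\}$. If we replace $I$ by its subset $I'=\{i\in I:i<j\}$, the minimum becomes $\det(X_{I'\cup\{j\},I'\cup\{j\}})/\det(X_{I',I'})$. This is zero by Stage 1. Hence the diagonal of $Y$ is nonpositive, and $Y$ is PSD only if $Y=0$. Part (i) follows because $X$ is congruent to the direct sum of $X_{I,I}$ and $Y$.

For part (ii), the upper left block of $\widehat V^\T X\widehat V$ is $X_{I,I}$, and its Schur complement is $V^\T YV$.
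\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:detect}]
The vectors $e_i$ and $e_i+e_j$, $i<j$, form a detecting family of size $d(d+1)/2$. We may therefore assume that $z(d)<d(d+1)/2$. Let $c$ attain the minimum defining $z(d)$, and put $k=2^c$ and $\rho=2c$. Then
\[
z(d)=\frac{d(d-1)}{2\rho}+4k\rho d<\frac{d(d+1)}2\le d^2 .
\]
In particular $d\ge2k\rho$, so the family \eqref{eq:family} is defined. There are fewer than $2d$ values of $s$, and $\sum_sn_s=d(d-1)/2$. Hence \eqref{eq:count} gives $|\mathcal F_{d,c}|\le z(d)$.

Let $Y\ne0$ be symmetric. Choose $s$ to maximize $R^{s^2}|Y^{(s)}|_{\max}$, and rescale $Y$ so that $|Y^{(s)}|_{\max}=1$. We have
\[
R^{-2s^2}\Lambda_sY\Lambda_s=Y^{(s)}+\Delta,\qquad\Delta=\sum_{u\ne s}R^{2s(u-s)}Y^{(u)} .
\]
The matrices $Y^{(u)}$ have disjoint supports. So Lemma \ref{lem:dominant} with $\theta=R$ gives $|\Delta|_{\max}\le1/R$, and thus $\|\Delta\|\le d/R$. Take $V\in\mathcal G_s$ from Lemma \ref{lem:anti}(ii). By Lemma \ref{lem:anti}(i),
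\[
\|V^\T\Delta V\|\le d^{d^2+3}/R=d^{3-2d^2}<d^{-d^2/2}\le\sigma(V^\T Y^{(s)}V).
\]
Therefore $(\Lambda_sV)^\T Y(\Lambda_sV)$ is nonsingular, and the family is detecting.

The only denominators occur in $(B_t)_{\ell,q}=\ell^{t-q}d^{-2tq}$, where $q\le t$ and $2tq\le d^2$. Let $\mathcal F_d$ be obtained by multiplying every member of $\mathcal F_{d,c}$ by $d^{d^2}$. Its entries are integers of absolute value at most $d^{2d^2}R^{4d^2}=d^{O(d^4)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part (i), use the two stages of Section \ref{sec:theory}. By Propositions \ref{prop:schur} and \ref{prop:detect}, they give the correct answer after at most $m+z(d)$ evaluations. Every matrix used is determined by the signs found earlier, so this is a test in the sense of Definition \ref{def:test}. The function $z$ is nondecreasing, and $d=m-r$ when $X$ is PSD of rank $r$. This proves (i).

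For part (ii), let $X$ be PSD of rank $r$. We may assume $d=m-r\ge1$. Let the columns of the $m\times d$ matrix $Z$ be an orthonormal basis of the kernel of $X$. Run the test on $X$, and let $V_1,\dots,V_q$ be the matrices for which it finds a zero minor. Let $k_j\le m$ be the number of columns of $V_j$, and let the columns of the $k_j\times l_j$ matrix $W_j$ be a basis of the kernel of $V_j^\T XV_j$. Then $l_j\ge1$ and $k_j-l_j\le r$. On the symmetric $d\times d$ matrices, define the linear maps
\[
L_j(S)=V_j^\T ZSZ^\T V_jW_j .
\]

Suppose that there is $S\ne0$ for which no $L_j(S)$ has rank $l_j$, and put $X_\epsilon=X+\epsilon ZSZ^\T$. For each $j$, choose $v_j\ne0$ with $L_j(S)v_j=0$. Then $W_jv_j$ is a nonzero vector in the kernel of $V_j^\T X_\epsilon V_j$, for every $\epsilon$. So the zero minors found by the test stay zero. The nonzero ones keep their signs when $|\epsilon|$ is small. For small $\epsilon>0$, the test therefore declares both $X_\epsilon$ and $X_{-\epsilon}$ to be PSD. This is impossible, because $Z^\T X_{\pm\epsilon}Z=\pm\epsilon S$ and $S\ne0$.

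Hence Lemma \ref{lem:K} applies with $n=d(d+1)/2$. It gives $q(r+1+\log_2m)\ge d(d+1)/4$, which proves (ii).

For part (iii), Section \ref{sec:example} gives $N(3)\le5$, so it is enough to show that $N(m)\le m+N(m-1)$. Evaluate $X_{1,1}$, and answer ``not PSD'' if it is negative. If it is positive, run an optimal test on its Schur complement, using the identity in Proposition \ref{prop:schur}(ii) with $I=\{1\}$. If it is zero, evaluate the $m-1$ principal minors indexed by $\{1,j\}$, which equal $-X_{1,j}^2$. Answer ``not PSD'' if one is negative, and otherwise run an optimal test on $X_{2:m,2:m}$.

It remains to deduce the asymptotic formula. Part (ii) with $r=0$ gives
\[
N(m)\ge\frac{m(m+1)}{4(1+\log_2m)} .
\]
For large $m$, part (i) with $c=\lfloor\log_2m-3\log_2\log_2m\rfloor$ gives
\[
N(m)\le m+\frac{m^2}{4(\log_2m-3\log_2\log_2m-1)}+\frac{8m^2}{(\log_2m)^2}.
\]
Both bounds have the stated form.
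\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
For part (i), all the minors are nonnegative when $X$ is PSD, so only the converse needs proof. Let $\mathbb S$ be the unit sphere, for the Frobenius norm, in the $n$-dimensional space of symmetric matrices. For $X\in\mathbb S$ of rank $r$, let $f_X(G)$ be the product of the first $r$ leading principal minors of $G^\T XG$. This is a nonzero polynomial in $G$, as one sees by taking the first $r$ columns of $G$ to be orthonormal eigenvectors with nonzero eigenvalues. Its zero set thus has dimension at most $m^2-1$.

Splitting $\mathbb S$ by rank shows that
\[
\mathcal B=\{(X,G_1,\dots,G_n):\ X\in\mathbb S,\ f_X(G_1)=\dots=f_X(G_n)=0\}
\]
is semialgebraic. Its fibers over $\mathbb S$ have dimension at most $n(m^2-1)$. By the dimension theory of semialgebraic sets \citep[Sections 2.8 and 9.3]{BCR}, both $\mathcal B$ and its projection to the tuples $(G_1,\dots,G_n)$ have dimension at most $(n-1)+n(m^2-1)=nm^2-1$. The projection therefore lies in the zero set of a nonzero polynomial. So it has measure zero and misses some integer tuple.

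Fix a tuple outside the projection, and let $X\ne0$ have rank $r$ and satisfy all the inequalities. We may assume $X\in\mathbb S$. Then $f_X(G_i)\ne0$ for some $i$, so the first $r$ leading principal minors of $G_i^\T XG_i$ are positive. By Theorem \ref{thm:known}(i), the quadratic form of $X$ is positive definite on a subspace of dimension $r$. Thus $X$ has $r$ positive eigenvalues and rank $r$, and it is PSD.

For part (ii), discard the matrices $V$ with dependent columns. Suppose that at most $\lfloor k/2\rfloor\lfloor(m-k)/2\rfloor$ of the remaining ones have $k$ columns. By Lemma \ref{lem:grass}, there is a $k\times m$ matrix $L$ of rank $k$ whose kernel has nonzero intersection with each of their column spaces. Consequently, if $V$ is in the list and $LV$ has independent columns, then $V$ has fewer than $k$ columns. Choose a unit vector $u\in\R^k$ outside the column spaces of these finitely many matrices $LV$, and put
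\[
X_\tau=L^\T(\Id-\tau uu^\T)L .
\]
If $LV$ has dependent columns, then $\det(V^\T X_\tau V)=0$ for all $\tau$. Otherwise the minor is positive at $\tau=1$, by the choice of $u$, and hence also near $\tau=1$. So the list gives the same signs for $X_1$ and for $X_\tau$ with $\tau$ slightly larger than $1$. The first matrix is PSD and the second is not, a contradiction.

Finally, $\sum_{k=1}^m\lfloor k/2\rfloor\lfloor(m-k)/2\rfloor=m^3/24-O(m^2)$, which gives the bound on the length.
\end{proof}

\end{document}
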